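\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\DM}{\ensuremath{\mathtt{DM}}}
\newcommand{\Alg}{\ensuremath{\mathtt{Alg}}}
\newcommand{\CritG}{\ensuremath{\mathrm{C}_{g}}}
\newcommand{\CritB}{\ensuremath{\mathrm{C}_{b}}}
\newcommand{\CritP}{\ensuremath{\mathrm{C}_{p}}}
\newcommand{\CritGw}{\ensuremath{\mathrm{C}_{g}^{w}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title[Stable Secretaries in Random Order]{Stable Secretaries in Random Order:
More Satisfied Individuals, Boundedly Many Satisfied Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stable secretaries problem of Babichenko et al., ranked applicants arrive
one by one and are irrevocably assigned to ranked positions.
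A matched agent is satisfied if it belongs to no blocking pair.
For a uniformly random arrival order and sides of equal size, it was known that
asymptotically $1/5$ of the positions, or of the applicants, can be satisfied.
Under the same arrival order, we raise this ratio to $2/5$ whenever both sides
are sufficiently large, and we show that the optimal asymptotic ratio is at most
$3/4$.
We also obtain a constant ratio for arbitrarily weighted positions, removing a
logarithmic loss.
Finally, we prove that every algorithm creates only $O(1)$ satisfied matched
pairs in expectation.
This is tight, and improves the earlier $O(\sqrt{n})$ bound for $n$ positions
and $n$ applicants.
\end{abstract}

\maketitle

\section{Introduction}
The \emph{secretary problem} asks how an employer should fill one position when
applicants show up in random order, can only be compared with their
predecessors, and must be answered on the spot (see \cite{F89} for its history).
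An employer with many positions of differing appeal faces a harder task, since
every applicant must be directed to a particular position long before his
standing in the whole population is known.

Babichenko, Emek, Feldman, Patt-Shamir, Peretz, and Smorodinsky \cite{BEFPPS}
proposed to judge such an assignment by its stability, in the sense of Gale and
Shapley \cite{GS62}.
They count the agents that are matched and belong to no blocking pair.
Their main positive result is that, under a random arrival order, this count can
be made linear on either side of the market.
The fraction they obtain is $1/5-\epsilon$ when the two sides have the same
size.

In this paper we strengthen that result in two ways.
We double the fraction, and we turn the guarantee on the number of satisfied
positions into a guarantee for each position separately.
We also determine, up to a constant factor, how many matched pairs can be
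satisfied on both sides at once.

\subsection{The Model}
We use the model and terminology of \cite{BEFPPS}.
There is a finite set $G$ of \emph{girls} $g_1\succ g_2\succ\cdots$ (the
positions) and a finite set $B$ of \emph{boys} $b_1\succ b_2\succ\cdots$ (the
applicants).
We read $x\succ y$ as ``$x$ is better than $y$.''
Put $n=\min\{|G|,|B|\}$, and call the instance \emph{balanced} if $|G|=|B|$.

The decision maker \DM{} knows the girls, their order, and $|B|$.
\emph{Throughout the paper, the boys arrive in uniformly random order.}
At each step \DM{} learns how the new boy compares with the earlier ones, and
then either matches him to a free girl or leaves him unmatched.
Decisions are final, and \DM{} may randomize.

A matched girl is \emph{satisfied} if every boy better than her partner is
matched to a girl better than her.
A matched boy is \emph{satisfied} if every girl better than his partner is
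matched to a boy better than him.
These conditions say precisely that the agent is in no blocking pair.
A matched pair is \emph{satisfied} if both its members are.

The criteria \CritG{}, \CritB{}, and \CritP{} count the satisfied girls, boys,
and matched pairs, respectively.
An algorithm approximates one of them within \emph{ratio} $\rho$ if the expected
count is at least $\rho n$.
In criterion \CritGw{} the girls have known positive weights $w$.
Ratio $\rho$ then means that the satisfied girls have expected total weight at
least $\rho\, w(H_G)$, where $H_G$ is a set of $n$ heaviest girls.

\subsection{Our Contribution}
Table~\ref{table:results} compares our bounds with those of \cite{BEFPPS}, which
to our knowledge had not been improved.

Our main result is that \CritG{} and \CritB{} can each be approximated within
ratio $2/5$ in every instance, balanced or not, in which $n$ is sufficiently
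large (Theorem~\ref{theorem:positive}).
On the negative side, no algorithm has ratio above $3/4+O(1/\sqrt n)$ in
balanced instances (Theorem~\ref{theorem:negative}).
We do not determine the optimal constant between these two values.

For girls we prove more.
Among any $n$ prescribed girls, each one can be satisfied with probability
bounded away from zero, and all but a constant number of them with probability
at least $2/5$.
This yields a constant ratio for \CritGw{}
(Theorem~\ref{theorem:weighted}).

For \CritP{}, the optimal expected count in large balanced instances was known
to lie between $2/e-o(1)$ and $O(\sqrt n)$.
We show that it is $O(1)$ (Theorem~\ref{theorem:pairs}).
We make no attempt to optimize the unspecified constants in these statements.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{achievable ratio} & \multicolumn{2}{c|}{upper bound}
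\\ \cline{2-5}
 & \cite{BEFPPS} & here & \cite{BEFPPS} & here
\\ \hline
\CritG{}, \CritB{} & $1/5-o(1)$ & $2/5$ [\ref{theorem:positive}] & -- &
$3/4+o(1)$ [\ref{theorem:negative}]
\\ \hline
\CritGw{} & $\Omega(1/\log n)$ & $\Omega(1)$ [\ref{theorem:weighted}] & -- & --
\\ \hline
\CritP{} & $\Omega(1/n)$ & -- & $O(1/\sqrt n)$ & $O(1/n)$ [\ref{theorem:pairs}]
\\ \hline
\end{tabular}
\end{center}
\caption{\label{table:results}%
Ratios for large balanced instances under random arrival order, with theorem
numbers in brackets.
Theorems \ref{theorem:positive}, \ref{theorem:pairs}, and
\ref{theorem:weighted} also cover unbalanced instances.}
\end{table}

\subsection{Related Work}
Our algorithms build on two ideas of \cite{BEFPPS}.
One is to sacrifice an initial sample of boys and locate later boys by comparing
them with it.
The other is to analyze the sample through an infinite i.i.d.\ sequence.
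The algorithm of \cite{BEFPPS} aims at one satisfied agent between every two
consecutive sampled boys.
We take a smaller sample and devote a search tree of seven girls to each such
gap.
Girls are withdrawn from the trees gradually, in time to accommodate the boys
that do not fit.

Assadi, Balkanski, and Paes Leme \cite{ABP19} study the same assignment process
with the goal of minimizing the number of inversions.
They estimate a rank from the relative rank and resolve collisions by probing,
and our handling of the sample in Lemma~\ref{lemma:transfer} uses this idea.
Their objective differs from ours in that one misplaced boy can leave almost
every girl unsatisfied.

Vanderbei \cite{V80} studies the online selection of exactly the $k$ best
candidates.
A satisfied pair requires such a selection, and it also requires that the $k$th
best candidate be recognized on arrival.
Jain, King, and Mizgerd \cite{JKM26} determine how long it takes to fill an
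array monotonically with uniform samples.
In their model values are observed and samples can be discarded without harm.

\section{General Transformations}
An algorithm for balanced instances is \emph{conservative} if it always outputs
a perfect matching.
We use the following known facts.

\begin{lemma}[{\cite[Lemmas 2.1 and 2.6]{BEFPPS}}] \label{lemma:known}
In balanced instances of a given size, \CritB{} and \CritP{} have optimal
algorithms that are conservative.
Moreover, conservative algorithms achieve the same ratios for \CritG{} as for
\CritB{}.
\end{lemma}

Our algorithms use a \emph{clock}.
\DM{} draws $|B|$ independent uniform numbers in $(0,1)$ and assigns the $i$th
smallest to the $i$th arrival.
The boys $b_1,b_2,\dots$ then have independent uniform arrival times.
For the analysis only, we extend their list by infinitely many worse,
\emph{fictitious} boys with such times.

The boys that have arrived by time $t$ cut the rest of the infinite list into
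\emph{gaps}, which may be empty.
Given the times and the relative order of these arrivals, the gaps are
independent.
Each has size $\ell\ge0$ with probability $t(1-t)^\ell$, and its members have
independent uniform times in $(t,1)$.
In particular, a gap sees no arrival during $(t,t']$ with probability $t/t'$.
That is, each current gap receives a boy at rate $1/t$.

The main lemma of this section converts a guarantee on the number of satisfied
girls in balanced instances into a guarantee for individual girls in all
instances, with an arbitrarily small loss.

\begin{lemma} \label{lemma:transfer}
Suppose that conservative algorithms approximate \CritG{} within ratio $\rho$ in
all sufficiently large balanced instances.
Then for every $\rho'<\rho$ there is an integer $K\ge 1$ with the following
property.
For every instance and every set $H$ of $n$ girls, there is an algorithm under
which each girl of $H$, except possibly the $K$ best ones, is satisfied with
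probability at least $\rho'$.
\end{lemma}

The proof uses two classical inequalities.
Both are instances of Doob's maximal inequality for reverse martingales, and the
second goes back to Daniels \cite{D45}.

\begin{observation} \label{observation:maximal}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] If $Z_1,Z_2,\dots$ are i.i.d.\ and nonnegative, then
$\Pr(\exists \ell:\ Z_1+\dots+Z_\ell>\lambda\ell)\le \E[Z_1]/\lambda$.
\item[(b)] If $F$ is the empirical distribution function of finitely many
independent uniform points in $(0,1)$, then
$\Pr(\exists \tau\in(0,1):\ F(\tau)>\lambda\tau)\le1/\lambda$.
\end{enumerate}
\end{observation}

\begin{proof}[Proof of Lemma~\ref{lemma:transfer}]
Fix a small $\epsilon>0$ such that $1/\epsilon$ is an integer, and put
$s=\epsilon^3/4$.
The boys arriving by time $s$ form the \emph{sample}.
Group the gaps at time $s$, from the best down, into \emph{blocks} of $m$
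consecutive gaps.
The numbers $X_1,X_2,\dots$ of non-sample boys in the blocks are i.i.d., with
mean $\mu=m(1-s)/s$ and variance $\mu/s$.
Set
\[
N=\lfloor\mu-\mu^{2/3}\rfloor,\qquad q=\lceil\epsilon N\rceil,\qquad
P=N+2q,\qquad Z_a=(X_a-N)^+ .
\]
We fix $m$ so large that
\begin{equation} \label{equation:parameters}
\Pr(X_1<N)\le\epsilon,\quad \E[Z_1]\le\epsilon q,\quad
q\ge \frac{2m}{\epsilon^2},\quad P>\frac ms,\quad \frac NP\ge1-2\epsilon,
\end{equation}
and that there is a conservative algorithm \Alg{} of ratio $\rho$ for size $N$.
Let $p_\ell$ be the probability that \Alg{} satisfies its $\ell$th girl, so that
$\sum_\ell p_\ell\ge\rho N$.

\emph{The algorithm.}
Only girls of $H$ are used.
List them from the best down, and extend the list by fictitious girls.
Matching a boy to a fictitious girl means leaving him unmatched.
Skip the first $U$ girls, where $U$ is uniform in $\{0,\dots,P-1\}$, and cut the
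rest into \emph{segments} of length $P$.
Each segment consists of $q$ \emph{archive} girls, then $q$ \emph{overflow}
girls, then $N$ \emph{main} girls.
Number all archive girls $1,2,\dots$ from the best down.
\begin{itemize}
\item A sample boy who arrives at time $\tau s$ and is the $j$th best so far
gets the \emph{key} $j/(\epsilon\tau)$.
He is matched to the first free archive girl whose number is at least his key.
\item The first $N$ boys to arrive from block $a$ are matched to the main girls
of segment $a$ by a separate copy of \Alg{}.
\item Each further boy of block $a$ is matched to the best free overflow girl in
segments $a,a+1,\dots$.
\end{itemize}

\emph{The analysis.}
Let $g$ be the $i$th girl of $H$, where $i>K\ge P$.
Her place within her segment is uniformly distributed.
Condition on a value of $U$ that makes her the $\ell$th main girl of segment
$a$, and put $y=am/\epsilon^2$.
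We define four bad events in terms of the infinite list of boys:
\begin{align*}
E_1&=\{\text{one of the $am$ best sample boys has key larger than $y$}\},\\
E_2&=\{\text{more than $y$ sample boys have key at most $2y$}\},\\
E_3&=\{Z_{a'}+\dots+Z_a>(a-a'+1)q\text{ for some }a'\le a\},\\
E_4&=\{\text{the $(am)$th best sample boy is fictitious}\}.
\end{align*}

The values $\tau$ of the sample boys, taken in order of preference, are
independent and uniform.
Let $F$ be the empirical distribution function of the first $am$ of them.
Each of these $am$ boys has $j\le am F(\tau)$, so
Observation~\ref{observation:maximal}(b) gives $\Pr(E_1)\le\epsilon$.

Given his value $\tau$, the $r$th best sample boy has $j-1$ distributed as
$\mathrm{Bin}(r-1,\tau)$.
For each $j$ we have $\sum_{r\ge 1}\Pr(\mathrm{Bin}(r-1,\tau)=j-1)=1/\tau$.
Hence the expected number of keys that are at most $2y$ is
\[
\int_0^1\frac{\lfloor2\epsilon y\tau\rfloor}{\tau}\,d\tau\le2\epsilon y ,
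\]
and $\Pr(E_2)\le2\epsilon$.
Observation~\ref{observation:maximal}(a) gives $\Pr(E_3)\le\epsilon$.

The rank of the $(am)$th best sample boy is a sum of $am$ i.i.d.\ variables of
mean $1/s$, whereas $|B|\ge i>(a-1)P$ and $P>m/s$.
Since $a\ge K/P-1$, the law of large numbers gives $\Pr(E_4)\le\epsilon$ once
$K$ is large enough in terms of $\epsilon$ and $m$.

Assume that no bad event occurs.
We claim that each of the $am$ best sample boys gets an archive girl numbered at
most $2y$.
Otherwise the archive girls $y,\dots,2y$ were all taken by boys with keys at
most $2y$, which is event $E_2$.
As $2y\le aq$, these $am$ boys are all matched to girls better than $g$.

Next, every boy of blocks $1,\dots,a$ who gets an overflow girl gets one in
segments $1,\dots,a$, and hence a girl better than $g$.
Indeed, suppose that one of them passes segment $a$.
Let $a'\le a$ be minimal such that all overflow girls of segments $a',\dots,a$
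end up matched.
By minimality, no boy of an earlier block reaches segment $a'$.
So the partners of these girls, and the boy who passed, all come from blocks
$a',\dots,a$.
This is event $E_3$.

The remaining boys of blocks $1,\dots,a-1$ are matched to main girls of earlier
segments, because \Alg{} is conservative.
Consequently, $g$ is satisfied provided that $X_a\ge N$ and that she is
satisfied within the $a$th copy of \Alg{}.
Given $X_a\ge N$, the first $N$ arrivals of block $a$ come in uniformly random
relative order.
So $g$ is satisfied with conditional probability at least
$(1-\epsilon)p_\ell-5\epsilon\ge p_\ell-6\epsilon$.
Averaging over $U$ gives at least $(1-2\epsilon)\rho-6\epsilon$, which exceeds
$\rho'$ for small $\epsilon$.
\end{proof}

\section{The Unweighted Case}

\subsection{Satisfying Many Individuals}

\begin{theorem} \label{theorem:positive}
There is $n_0$ such that each of \CritG{} and \CritB{} can be approximated
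within ratio $2/5$ in every instance with $\min\{|G|,|B|\}\ge n_0$.
\end{theorem}

\begin{theorem} \label{theorem:negative}
In a balanced instance, every algorithm satisfies at most $3n/4+O(\sqrt n)$
girls in expectation.
The same bound holds for boys.
\end{theorem}

We derive Theorem~\ref{theorem:positive} from the transformations of the
previous section and the following lemma.

\begin{lemma} \label{lemma:trees}
In all sufficiently large balanced instances, a conservative algorithm
approximates \CritG{} within ratio $0.401$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:positive}]
By Lemmas \ref{lemma:trees} and \ref{lemma:transfer}, we can satisfy
$0.4005(n-K)$ girls in expectation, for a constant $K$.
This is at least $2n/5$ for large $n$.

For boys, Lemmas \ref{lemma:trees} and \ref{lemma:known} give ratio $0.401$ in
large balanced instances.
In a general instance, run this algorithm on the $n$ best girls and the first
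$n$ boys to arrive, and leave everybody else unmatched.
Neither the worse girls nor the unmatched boys affect whether a matched boy is
satisfied.
\end{proof}

The algorithm behind Lemma~\ref{lemma:trees} withdraws girls from search trees
according to a schedule.
The schedule is given by the next observation, which is verified in
Appendix~\ref{appendix:proofs}.
Put $a_3=1$, $a_2=4.5$, $a_1=6.4$, and $a_0=7.9$.
We write $f(a^-)$ for a left limit, with the convention $f(1^-)=f(1)$.

\begin{observation} \label{observation:schedule}
There are right-continuous functions $f_1,f_2,f_3\colon[1,8]\to[0,\infty)$ such
that
\begin{enumerate}
\item[(i)] $f_1(1)=1$, $f_2(1)=2$, and $f_3(1)=4$;
\item[(ii)] $f_h(x)=f_h(1)+\int_1^x f_{h+1}(v)\,dv/v$ for $h\in\{1,2\}$ and
$x<a_h$;
\item[(iii)] each $f_h$ is nonincreasing on $[a_h,8]$, vanishes on
$[a_{h-1},8]$, and satisfies $f_h(a_h)\le f_h(a_h^-)$;
\item[(iv)] $f_1(x)+f_2(x)+f_3(x)\le 8x-x^2$ for all $x$;
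\item[(v)] $\int_1^8 f_1(x)x^{-2}\,dx>3.21$.
\end{enumerate}
\end{observation}

\begin{proof}[Proof of Lemma~\ref{lemma:trees}]
The boys arriving by time $1/8$ form the sample, and the gaps at that time are
called \emph{cells}.

\emph{A single cell.}
Give the cell seven consecutive girls, arranged as a complete binary search tree
with better girls to the left.
Each of them is initially \emph{waiting}, and later becomes either \emph{filled}
or \emph{released}.

An arriving boy of the cell starts at the root.
At a filled girl he moves left if he is better than her partner, and right
otherwise.
If he reaches a waiting girl, he is matched to her and she becomes filled.
If he reaches a released girl or leaves the tree, he is a \emph{surplus} boy.
Thus the filled girls are matched in order of preference.

The \emph{distance} of a waiting girl is the number of waiting girls on the path
from the root to her, herself included.
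The tree has independent random deadlines $T_3,T_2,T_1$, with $8T_h\ge a_h$ and
\[
\Pr(8T_h>x)=f_h(x)/f_h(a_h^-)\qquad(a_h\le x\le 8).
\]
By (iii) these are well defined, and $T_3\le T_2\le T_1\le7.9/8$.
At time $T_h$, all waiting girls at distance at least $h$ are released.

Whenever a girl is released, so are her waiting descendants.
The path to a waiting girl therefore consists of filled girls followed by
waiting girls.
The boys who would stop at the first waiting girl on this path form exactly one
current gap.
Hence the distance of each waiting girl drops by one at rate $1/t$, where
dropping to zero means becoming filled.

Write $x=8t$, and let $z_h(x)$ be the expected number of waiting girls at
distance $h$ at time $t$.
For $x<a_h$ no girl at distance $h$ is released, so $xz_h'=z_{h+1}-z_h$, that
is, $(xz_h)'=z_{h+1}$.
For $x\ge a_h$ no girl has distance larger than $h$, so
\[
z_h(x)=z_h(a_h^-)\cdot\frac{a_h}{x}\cdot\Pr(8T_h>x).
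\]
Taking $h=3,2,1$ in turn and using (i) and (ii), we get $z_h(x)=f_h(x)/x$.
By (v), the expected number of girls that become filled is
\begin{equation} \label{equation:filled}
\int_1^8 z_1(x)\,\frac{dx}{x}>3.21 .
\end{equation}

Let $R(t)$ be the expected number of girls released during $[t,1]$, and let
$S(t)$ be the expected number of surplus boys arriving during $(t,1]$.
By (iv), the expected number of girls waiting just before time $t$ is at most
$8-8t$.
This is also the expected number of boys of the cell who arrive after time $t$.
Subtracting from both the expected number of girls filled after $t$ shows that
$R(t)\le S(t)$.
Moreover, every boy arriving after time $7.9/8$ is surplus.
Thus
\begin{equation} \label{equation:surplus}
R(t)\le S(t)\quad\text{and}\quad S(t)\ge0.1\qquad(1/8\le t\le7.9/8).
\end{equation}

\emph{The whole instance.}
Fix an integer $J$ with
\begin{equation} \label{equation:J}
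\frac{3.21}{8}\cdot\frac{J(J+1)}{(J+2)^2}>0.401 ,
\end{equation}
and put $m=\lfloor n/(4(J+2)^2)\rfloor$.
Starting with the best cell, form \emph{groups} $1,\dots,J+1$, where group $j$
has $jm$ consecutive cells.
This uses at most $\frac{J+1}{J+2}\cdot\frac n8$ cells.
With probability tending to $1$ as $n\to\infty$, none of them contains a
fictitious boy.

Each of the $M=mJ(J+1)/2$ cells of groups $1,\dots,J$ gets a tree, with
independent deadlines.
The trees occupy the $7M$ worst girls, and better cells get better girls.
All boys of group $J+1$ count as surplus.
The $n-7M$ best girls form the \emph{pool}.

A surplus boy of group $j+1$, where $1\le j\le J$, is matched to a free released
girl of group $j$ if there is one.
She keeps the status ``released,'' so this does not affect her tree.
Every boy not matched by the rules so far, including every sample boy, is
matched to a free girl of the pool.
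If the pool is needed but is exhausted, the algorithm completes the matching
arbitrarily.
The algorithm is therefore conservative.

We first analyze the run with an unlimited pool.
Suppose that a released girl of group $j$ remains free at the end.
Let $t\le7.9/8$ be the last time at which the set of free released girls of
group $j$ changes from empty to nonempty.
Every later surplus boy of group $j+1$ takes a girl from this set.
So group $j$ releases more girls during $[t,1]$ than group $j+1$ has surplus
boys during $(t,1]$.

The cells are independent, and both counts are monotone in $t$.
By the Glivenko--Cantelli theorem, with probability tending to $1$ and uniformly
in $t$, the first count is at most $jmR(t)+o(n)$ and the second is at least
$(j+1)mS(t)-o(n)$.
By \eqref{equation:surplus}, the second then exceeds the first by at least
$0.1m-o(n)>0$.

Hence, with probability tending to $1$, all $7M$ tree girls are matched.
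In that case exactly $n-7M$ boys are sent to the pool, and so the actual run
coincides with the run with an unlimited pool.

In such a run every filled girl $g$ is satisfied.
Indeed, a boy better than her partner is matched to one of the following: a pool
girl, a filled girl of an earlier tree, a better filled girl of her own tree, or
a released girl of a group preceding hers.
All of these girls are better than $g$.
By \eqref{equation:filled} and the law of large numbers, at least $3.21M$ girls
are filled with probability tending to $1$.
The lemma now follows from \eqref{equation:J}.
\end{proof}

For the upper bound, we stop the algorithm halfway and show that each girl who
is still free adds at most $1/2$ to the expected count, up to a total error of
$O(\sqrt n)$.

\begin{proof}[Proof of Theorem~\ref{theorem:negative}]
By Lemma~\ref{lemma:known} it suffices to treat girls.
We may assume that the algorithm is deterministic.
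Condition on the first $h=\lfloor n/2\rfloor$ steps.
Call their boys $e_1\succ\dots\succ e_h$ \emph{early} and the other boys
\emph{late}.
For $0\le i\le h$, \emph{gap $i$} consists of the late boys who are worse than
exactly $i$ early boys.
Let $N_i$ be its size.

Let $r\le h$ be maximal such that $e_1,\dots,e_r$ are all matched.
For $1\le i\le r$, let $p_i$ be the largest index of a girl matched to one of
$e_1,\dots,e_i$.
Put $p_0=0$ and $p_{r+1}=n+1$.
For $0\le i\le r$, \emph{zone $i$} consists of the currently free girls whose
index lies strictly between $p_i$ and $p_{i+1}$.
Let $k_i$ be its size, so that $\sum_i k_i\le n-r$.

The partner of a satisfied girl is either one of $e_1,\dots,e_r$ or a late boy
from a gap $j\le r$.
In the latter case she lies in a zone $j'\ge j$, and the partners of
$e_{j+1},\dots,e_{j'}$ are unsatisfied.

Accordingly, let an \emph{assignment} send some of the late boys to zones, with
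a boy of gap $j$ going to a zone $j'\ge j$.
We say that this boy \emph{crosses} $e_{j+1},\dots,e_{j'}$.
The \emph{value} of an assignment is the number of assigned boys minus the
number of early boys who are crossed at least once.
Let $F_i(x)$ be the largest value of an assignment that uses only gaps and zones
$0,\dots,i$, with at most $k_j$ boys in each zone $j<i$ and at most $x$ boys in
zone $i$.
Then at most $r+F_r(k_r)$ girls are satisfied.

Assume for now that the $N_i$ are independent, with $\Pr(N_i\ge x)=2^{-x}$ for
integers $x\ge0$.
We claim that
\begin{equation} \label{equation:marginal}
\E[F_i(x)-F_i(x-1)]\le1/2\qquad(0\le i\le r,\ x\ge1).
\end{equation}
For $i=0$ this holds because $F_0(x)=\min\{N_0,x\}$.
For $i\ge1$, put $D(y)=F_{i-1}(k_{i-1}+y)$.
This function is independent of $N_i$, and its increments lie in $\{0,1\}$.
Reserving $y$ places of zone $i$ for boys who cross $e_i$, we obtain
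\begin{align*}
F_i(x)&=\max_{0\le y\le x}
\bigl(\min\{N_i,x-y\}+D(y)-\mathbf 1_{\{y>0\}}\bigr)\\
&=\min\{N_i,x\}+\max\bigl\{D(0),\,D((x-N_i)^+)-1\bigr\}.
\end{align*}
Hence $F_i(x)-F_i(x-1)$ equals $1$ if $N_i\ge x$, equals $0$ if $N_i=x-1$, and
is at most $D(x-N_i)-D(x-N_i-1)$ if $N_i\le x-2$.
By induction on $i$, its expectation is at most
\[
2^{-x}+\tfrac12\bigl(1-2^{-(x-1)}\bigr)=\tfrac12 ,
\]
which proves \eqref{equation:marginal}.
Since $F_0(0)=0$ and $F_i(0)=F_{i-1}(k_{i-1})$, we conclude that
$\E[F_r(k_r)]\le(n-r)/2$.

The true vector $(N_0,\dots,N_h)$ is uniform among the nonnegative integer
vectors with sum $n-h$.
It is thus the vector of counts after $n-h$ draws from a P\'olya urn that starts
with one ball of each of $h+1$ colors.
Let $\nu$ be independent of the urn and distributed as the sum of the $h+1$
geometric variables above.
The counts after $\nu$ draws are independent geometric variables, because such
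variables are also uniform given their sum.

Adding or removing one boy changes $F_r(k_r)$ by at most one, and
$\E|\nu-(n-h)|=O(\sqrt n)$.
The expected number of satisfied girls is therefore at most
$r+(n-r)/2+O(\sqrt n)\le 3n/4+O(\sqrt n)$.
\end{proof}

\subsection{Satisfying Many Matched Pairs}

\begin{theorem} \label{theorem:pairs}
There is a universal constant $C$ such that, in every instance, every algorithm
creates at most $C$ satisfied matched pairs in expectation.
\end{theorem}

In balanced instances, $2/e-o(1)$ satisfied pairs can be achieved in expectation
\cite[Observation 3.4]{BEFPPS}.
The optimal ratio for \CritP{} in these instances is therefore $\Theta(1/n)$.

The idea of the proof is as follows.
A satisfied pair of rank about $K$ requires \DM{} to guess the exact rank of an
arriving boy, and a guess typically succeeds with probability $O(K^{-1/2})$.
A guess is useful only if the boy falls into a gap that earlier decisions have
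not ruled out.
We show that the expected number of such gaps is polynomially smaller than
$K^{1/2}$.
The following estimate is proved in Appendix~\ref{appendix:proofs}.

\begin{observation} \label{observation:rank}
Let $1\le j\le t\le T$ and $1\le z\le 2T/3$, and put $p=t/T$.
Given the relative order of the first $t$ boys, the probability that the $j$th
best of them is the $z$th best of the first $T$ boys is
\[
O\Bigl(p\big/\sqrt{1+zp(1-p)}\Bigr).
\]
\end{observation}

\begin{proof}[Proof of Theorem~\ref{theorem:pairs}]
If a matched pair $(g_k,b_j)$ is satisfied, then $g_1,\dots,g_{k-1}$ have
partners among $b_1,\dots,b_{j-1}$, and vice versa.
As observed in \cite{BEFPPS}, the satisfied pairs are thus the matched pairs
$(g_k,b_k)$ for which $b_1,\dots,b_{k-1}$ are matched to $g_1,\dots,g_{k-1}$ in
some order.

By adding or deleting worst girls, we may assume that $|G|=|B|=n$.
By Lemma~\ref{lemma:known} and averaging, we may assume that the algorithm is
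conservative and deterministic.
For perfect matchings, the description of satisfied pairs is invariant under
reversing both orders.
So it suffices to count the pairs with $k\le(n+1)/2$.

For a power of two $K$, let $\mathcal K$ be the set of integers $k\le(n+1)/2$
with $K\le k<2K$.
We prove that the expected number of satisfied pairs with $k\in\mathcal K$ is
$O(K^{-1/20})$, uniformly in $n$.
Summing over $K$ then gives the theorem.
We may assume that $K$ is large and that $\mathcal K$ is nonempty.
The notation $\Ot$ hides a fixed power of $L=\ln K$.

\emph{Gaps and viable indices.}
In this proof, time is measured in steps.
After step $t$ there are $t+1$ gaps, and gap $j$ lies below exactly $j$ of the
boys seen so far.
The next boy falls into a uniformly random gap, independently of the past, and
splits it in two.
The other gaps persist.
This defines the \emph{descendants} of a gap at every later step.

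Let $Q_t(j)$ be the set of $k\in\mathcal K$ such that, after step $t$, the $j$
best boys seen so far have partners better than $g_k$ and the other $t-j$ have
partners worse than $g_k$.
For fixed $t$, these sets are disjoint intervals of integers.
The set of a descendant is contained in the set of its ancestor.

Put $\Lambda=K^{1/100}$, and for $2\le i\le100$ define
\[
t_i=\lceil n\Lambda^i/K\rceil,\qquad \mu_i(k)=kt_i/n,\qquad
W_i=K\Lambda^{-i/2}.
\]
Then $t_{100}=n$ and $t_{i+1}/t_i=(1+o(1))\Lambda$ as $K\to\infty$.
Also, $\Lambda^i\le\mu_i(k)\le3\Lambda^i$ for $k\in\mathcal K$.

For gap $j$ of step $t_i$, let $V_i(j)$ be the set of $k\in Q_{t_i}(j)$ that
satisfy
\[
|j-\mu_i(k)|\le L\Lambda^{i/2}
\]
and, if $i>2$, belong to the set $V_{i-1}$ of the ancestor of this gap at step
$t_{i-1}$.
We call these indices \emph{viable}.
Each $V_i(j)$ is an interval.
We track the quantities
\[
A_i=\E\sum_j|V_i(j)|\qquad\text{and}\qquad S_i=\E\sum_j|V_i(j)|^{1/2}.
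\]
Note that $S_i$ bounds the expected number of gaps that have a viable index.

\emph{One scale.}
Put $\alpha=\sqrt2-1$.
We claim that for $2\le i\le99$,
\begin{equation} \label{equation:recursion}
A_{i+1}=\Ot\bigl(\Lambda^{-1/2}A_i\bigr),\qquad
S_{i+1}=\Ot\bigl(\Lambda^{\alpha-1/2}S_i+\Lambda^{\alpha}W_{i+1}^{-1/2}A_i\bigr).
\end{equation}
Write $t=t_i$ and $T=t_{i+1}$.
Condition on the first $t$ steps, and fix a gap $j$ with
$V=V_i(j)\neq\emptyset$.
Viability implies $1\le j\le t-1$.
Call the descendants of this gap \emph{inner} and all other gaps \emph{outer}.

We generate the next $T-t$ steps as follows.
First draw a sequence $\omega$ of $T-t$ successive splits of outer gaps, each
choosing uniformly among the outer gaps then present.
Then, at step $\tau+1$, let the boy fall into each inner gap with probability
$1/(\tau+1)$.
With the remaining probability, let him perform the next unused split of
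$\omega$.
This produces the correct distribution.

Let $Z$ be the number of outer gaps above the inner ones after all splits of
$\omega$.
Initially there are $t$ outer gaps, $j$ of them above.
So $Z$ is distributed as the rank, among $T-1$ boys, of the $j$th best of the
first $t-1$.
Consider the real interval
\[
I=\bigl\{v\in\mathbb R:\ |Z-vT/n|\le2L\Lambda^{(i+1)/2}\bigr\}.
\]
It is determined by $\omega$, and its length is at least $W_{i+1}$.

For $k\in\mathcal K$, the event $k\in I$ allows $O(L\Lambda^{(i+1)/2})$ values
of $Z$.
All of them lie between $\Lambda^{i+1}/2$ and $2(T-1)/3$.
By Observation~\ref{observation:rank}, each has probability
$O(\Lambda^{-1-i/2})$.
Hence $\Pr(k\in I)=\Ot(\Lambda^{-1/2})$, and
\begin{equation} \label{equation:linear}
\E|V\cap I|=\Ot\bigl(\Lambda^{-1/2}|V|\bigr).
\end{equation}
If $|V|\le W_{i+1}$, then $I$ meets $V$ only if it contains an endpoint of $V$,
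which has probability $\Ot(\Lambda^{-1/2})$.
If $|V|>W_{i+1}$, then $|V|^{1/2}\le W_{i+1}^{-1/2}|V|$.
In both cases,
\begin{equation} \label{equation:root}
\E|V\cap I|^{1/2}=\Ot\bigl(\Lambda^{-1/2}|V|^{1/2}+W_{i+1}^{-1/2}|V|\bigr).
\end{equation}

Now condition on $\omega$ as well.
For $t\le\tau\le T$, let $\Phi_\tau$ be the sum of
$|Q_\tau(j')\cap V\cap I|^{1/2}$ over the inner gaps $j'$ of step $\tau$.
When an inner gap splits, the two new sets are disjoint subsets of the old one.
Its term is therefore replaced by two terms whose sum is at most $\sqrt2$ times
as large, whatever the algorithm does.
No other term increases.
Thus
\begin{equation} \label{equation:potential}
\E[\Phi_T\mid\omega]\le
\Phi_t\prod_{\tau=t}^{T-1}\Bigl(1+\frac{\alpha}{\tau+1}\Bigr)
\le|V\cap I|^{1/2}\,(T/t)^\alpha .
\end{equation}

Let $Y$ be the number of boys who fall into inner gaps by step $T$.
Every inner gap $j'$ of step $T$ satisfies $|j'-Z|\le Y$.
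Indeed, the $Y$ unused splits of $\omega$ lower its index by at most $Y$, and
the inner gaps above it raise its index by at most $Y$.
Consequently, if $Y\le\Lambda^{3/2}$, then every inner gap $j'$ has
\[
V_{i+1}(j')\subseteq Q_T(j')\cap V\cap I .
\]
In this case the sum of $|V_{i+1}(j')|$ over the inner gaps is at most
$|V\cap I|$, and the sum of $|V_{i+1}(j')|^{1/2}$ is at most $\Phi_T$.

In any case, both sums are at most $|V|$.
The numbers of new boys in the $t+1$ gaps form a uniform vector with sum $T-t$,
so for $0\le y\le T-t$,
\[
\Pr(Y\ge y)=\binom{T-y}{t}\Big/\binom Tt\le(1-t/T)^y .
\]
Hence $\Pr(Y>\Lambda^{3/2})\le e^{-\sqrt\Lambda/2}\le1/K$.
This event adds at most $|V|/K$ to the two expectations, which is absorbed by
the right-hand sides of \eqref{equation:linear} and \eqref{equation:root}.
Combining \eqref{equation:linear}--\eqref{equation:potential}, summing over $j$,
and averaging over the first $t$ steps proves \eqref{equation:recursion}.

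\emph{All scales.}
We have $A_2\le K=\Lambda W_2$.
The number of scales is constant, so \eqref{equation:recursion} gives
$A_i=\Ot(\Lambda W_i)$ for all $i$.
Therefore
\[
S_{i+1}=\Ot\bigl(\Lambda^{\alpha-1/2}S_i+K^{1/2}\Lambda^{2-(i+1)/4}\bigr).
\]
Only $O(\Lambda^2)$ gaps of step $t_2$ can have a viable index, so
$S_2=O(\Lambda K^{1/2})$ by the Cauchy--Schwarz inequality.
Since $\alpha-1/2>-1/4$, induction yields
\begin{equation} \label{equation:few-gaps}
S_i=\Ot\bigl(K^{1/2}\Lambda^{2+(\alpha-1/2)i}\bigr).
\end{equation}

\emph{Counting the satisfied pairs.}
The number of boys among $b_1,\dots,b_k$ who arrive by step $t_i$ is
hypergeometric with mean $\mu_i(k)$.
Call the arrival order \emph{typical} if this number is within $L\Lambda^{i/2}$
of its mean for all $i$ and all $k\in\mathcal K$.
By the Chernoff bound, the order is atypical with probability
$O(Ke^{-L^2/9})$.
Atypical orders thus contribute $O(1/K)$ to the expected count.

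Consider a typical order and a satisfied pair $(g_k,b_k)$ with
$k\in\mathcal K$.
If $b_k$ arrives at a step $t\le t_2$, then his relative rank on arrival is at
most $4\Lambda^2$.
The $t$th arrival has such a relative rank with probability at most
$4\Lambda^2/t$.
The first $t$ steps determine his partner.
If she is $g_k$ with $k\in\mathcal K$, then by
Observation~\ref{observation:rank} he is $b_k$ with conditional probability
$O(t/n)$.
So the steps $t\le t_2$ contribute $O(\Lambda^2t_2/n)=O(\Lambda^4/K)$.

Suppose instead that $b_k$ arrives at a step $t\in(t_i,t_{i+1}]$.
At each of the steps $t_2,\dots,t_i$, the index $k$ belongs to the set $Q$ of
the gap containing $b_k$.
By typicality, $k$ is viable for that gap.
Thus the $t$th arrival falls into a descendant of a gap of step $t_i$ that has a
viable index.
By symmetry among the $t_i+1$ gaps, the latter event has probability at most
$S_i/(t_i+1)$.
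This event is determined by the first $t$ steps, so we may apply
Observation~\ref{observation:rank} as before.
The steps in $(t_i,t_{i+1}]$ therefore contribute at most a constant times
\[
\frac{S_i}{t_i}\sum_{t\le t_{i+1}}\frac{t/n}{\sqrt{1+K(t/n)(1-t/n)}} .
\]

The sum is $O(t_{i+1}/W_{i+1})$.
Indeed, for $i<99$ we have $t_{i+1}\le n/2$, and every term is at most
$\sqrt{2t_{i+1}/(nK)}=O(1/W_{i+1})$.
For $i=99$ the sum is at most
$1+\sum_{t<n}(K(1-t/n))^{-1/2}=O(n/\sqrt K)$, and $W_{100}=\sqrt K$.

By \eqref{equation:few-gaps}, the contribution of these steps is thus
\[
O(\Lambda S_i/W_{i+1})=\Ot\bigl(K^{-1/2}\Lambda^{7/2+\alpha i}\bigr)
=\Ot\bigl(K^{-0.054}\bigr),
\]
because $7/2+99\alpha<44.6$.
Adding up all contributions gives $O(K^{-1/20})$, as required.
\end{proof}

\section{The Weighted Case}
The logarithmic loss in \cite[Theorem 5.1]{BEFPPS} comes from serving only one
class of girls with nearly equal weights.
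Lemma~\ref{lemma:transfer} lets us serve all girls of $H_G$ together.

\begin{theorem} \label{theorem:weighted}
There are universal constants $c>0$ and $K$ with the following property.
For every instance and every set $H$ of $n$ girls, there is an algorithm that
satisfies each girl of $H$ with probability at least $c$, and each girl of $H$
other than the $K$ best with probability at least $2/5$.
Consequently, \CritGw{} can be approximated in every instance within ratio
\[
\max\Bigl\{c,\ \frac25\Bigl(1-\frac{K\max_{g}w(g)}{w(H_G)}\Bigr)\Bigr\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:trees}, we may apply Lemma~\ref{lemma:transfer} with
$\rho=0.401$ and $\rho'=0.4005$.
Let $K$ be the resulting constant.
With probability $0.999$, run the algorithm of that lemma.
This satisfies each girl of $H$ other than the $K$ best with probability at
least $0.999\cdot0.4005>2/5$.

With the remaining probability, choose uniformly one of the $\min\{K,n\}$ best
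girls of $H$, and select her partner by the classical secretary rule.
This rule picks $b_1$ with probability at least $1/e$ (see \cite{F89}), and the
partner of $b_1$ is always satisfied.
So we may take $c=1/(1000eK)$.
The statement about \CritGw{} follows by setting $H=H_G$ and using linearity of
expectation.
\end{proof}

\appendix

\section{Deferred Proofs}
\label{appendix:proofs}

\begin{proof}[Proof of Observation~\ref{observation:schedule}]
We define the functions piece by piece.

\emph{On $[1,4.5)$.}
With $\theta=\frac{\sqrt3}{2}\ln x$, let
\begin{align*}
f_1(x)&=\frac{8x}3-\frac{x^2}7
-\frac{32\cos\theta+16\sqrt3\sin\theta}{21\sqrt x},\\
f_2(x)&=\frac{8x}3-\frac{2x^2}7
-\frac{8\cos\theta-24\sqrt3\sin\theta}{21\sqrt x},\\
f_3(x)&=\frac{8x}3-\frac{4x^2}7
+\frac{40\cos\theta-8\sqrt3\sin\theta}{21\sqrt x}.
\end{align*}
Direct calculation gives (i), as well as
\[
f_1+f_2+f_3=8x-x^2,\qquad xf_1'=f_2,\qquad xf_2'=f_3,\qquad xf_3'=f_1-x^2 .
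\]
The formula for $f_1$ makes $\psi(u)=e^{2u}-f_1(e^u)$ an entire function of $u$.
It satisfies $\psi'''=8e^{2u}+\psi$ and $\psi(0)=\psi'(0)=\psi''(0)=0$.
All its Taylor coefficients are therefore nonnegative.
Hence $f_1(x)\le x^2$ on this interval, and $f_3$ is nonincreasing.

At $x=4.5$ we have $\cos\theta=0.26502\ldots$ and $\sin\theta=0.96424\ldots$,
which give
\[
f_1(4.5^-)=8.3169\ldots,\qquad f_2(4.5^-)=7.0664\ldots,\qquad
f_3(4.5^-)=0.3666\ldots.
\]
So $f_3$ is positive on the interval, and hence so are $f_2$ and $f_1$.
Moreover,
\[
\int_1^{4.5}\frac{f_1(x)}{x^2}\,dx=
\Bigl[\frac83\ln x-\frac x7
+\frac{72\cos\theta+8\sqrt3\sin\theta}{63\,x^{3/2}}\Bigr]_1^{4.5}
=2.4219\ldots.
\]

\emph{On $[4.5,6.4)$.}
Let $f_3=0$ and
\[
f_1(x)=4x-\frac{x^2}3-\frac{23}{2x}-\delta,\qquad
f_2(x)=4x-\frac{2x^2}3+\frac{23}{2x},
\]
where $\delta=0.3775\ldots$ is chosen to make $f_1$ continuous at $4.5$.
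Then $xf_1'=f_2$ and $f_1+f_2=8x-x^2-\delta$.
The function $f_2$ decreases from $f_2(4.5)=7.0555\ldots<f_2(4.5^-)$ to
$f_2(6.4^-)=0.0902\ldots>0$.
Moreover, $f_1(6.4^-)=9.772\ldots$ and
\[
\int_{4.5}^{6.4}\frac{f_1(x)}{x^2}\,dx=
\Bigl[4\ln x-\frac x3+\frac{23}{4x^2}+\frac\delta x\Bigr]_{4.5}^{6.4}
=0.6070\ldots.
\]

\emph{On $[6.4,8]$.}
Let $f_2=f_3=0$.
Let $f_1$ equal $9.75$ on $[6.4,6.5)$, equal $8x-x^2$ on $[6.5,7.9)$, and vanish
on $[7.9,8]$.
Then $f_1$ is nonincreasing, it is at most $8x-x^2$, and
$f_1(6.4)<f_1(6.4^-)$.
Finally,
\[
\int_{6.4}^{8}\frac{f_1(x)}{x^2}\,dx=
9.75\Bigl(\frac1{6.4}-\frac1{6.5}\Bigr)+8\ln\frac{7.9}{6.5}-1.4=0.1839\ldots.
\]

This verifies (i)--(iv).
The three integrals add up to more than $3.212$, which gives (v).
\end{proof}

\begin{proof}[Proof of Observation~\ref{observation:rank}]
The ranks of the first $t$ boys among the first $T$ form a uniformly random
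$t$-subset of $\{1,\dots,T\}$, independent of their relative order.
The probability in question is therefore $p\Pr(X=j-1)$.
Here $X$ counts the marked items in $t-1$ draws without replacement from $T-1$
items, $z-1$ of which are marked.

If $zp(1-p)\le1$, the trivial bound $p$ suffices.
Otherwise $z\ge2$ and $2\le t<T$, and the variance of $X$ is
\[
\sigma^2=\frac{(t-1)(z-1)(T-z)(T-t)}{(T-1)^2(T-2)}\ge\frac{zp(1-p)}{12}.
\]
A hypergeometric variable is distributed as a sum of independent Bernoulli
variables \cite{VM82}.
The characteristic function of $X$ at $\xi$ thus has modulus at most
$\exp(-2\sigma^2\sin^2(\xi/2))$.
Fourier inversion gives $\Pr(X=j-1)=O(1/\sigma)$, which completes the proof.
\end{proof}

\end{document}
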